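# LIPSCHITZ r-CONTINUITY OF THE APPROXIMATE SUBDIFFERENTIAL: MEAN BOUNDS INDEPENDENT OF ε IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $f$ be a convex function with Lipschitz constant $r$ on a Banach space. The constant $4r^2/\varepsilon$ in Hiriart-Urruty's Lipschitz estimate for the ε-subdifferential of $f$ is replaced by a function $k_\varepsilon\le 4r^2/\varepsilon$ of the point. In Euclidean $\mathbf R^n$, the integral of $k_\varepsilon$ over a bounded set of finite perimeter is at most $4r$ times the perimeter, for all $\varepsilon>0$ and all $n$. On every convex body this bound is optimal within a factor 2. The estimates pass to the truncated ε-subdifferentials of a proper convex function, on the set where it has a subgradient of norm at most $r$. A version on balls, with a constant depending on $n$, holds for the enlargements of maximal monotone operators on $\mathbf R^n$ with bounded range.

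## 0. Purpose and scope.

The subdifferential of a convex function may jump, and a standard remedy is to allow an error in the inequality which defines it. For a convex function $f$ on a Banach space $E$, the ε-subdifferential $\partial_\varepsilon f(x)$ consists of the $p\in E^*$ such that

$$f(y)\ge f(x)+\langle p,y-x\rangle-\varepsilon\quad\text{for all }y\in E. \tag{0.1}$$

Asplund and Rockafellar [2] showed that, for $\varepsilon>0$, this set varies continuously in the Hausdorff distance $h$ at the points where $f$ is finite and continuous. Nurminskii [17] found that it is locally Lipschitz in $x$ when $f$ is finite on $\mathbf R^n$. Hiriart-Urruty [11] then proved, in any Banach space, that

$$h(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le\frac{\max(2r,4r^2)}{\min(\varepsilon,\varepsilon')}\,\big(\|x-x'\|+|\varepsilon-\varepsilon'|\big) \tag{0.2}$$

whenever $f$ has Lipschitz constant $r$. For a general convex function he obtained the same bound for the sets truncated by the ball of radius $r$, at the points where that ball meets $\partial f$. This is his theorem of *Lipschitz r-continuity*.

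Later work widened the setting. Attouch and Wets [3] proved Lipschitz estimates with respect to the function. Burachik, Iusem and Svaiter [6] introduced the ε-enlargement of a monotone operator, and its Lipschitz continuity was established in [7, 8]. The constant of order $1/\varepsilon$ has remained: it is the one given in [12, § XI.4.1] and used recently in [14]. Indeed, the function $r|x|$ shows that no constant smaller than $4r^2/\varepsilon$ serves for all $f$ and all $x$.

We show that no function on $\mathbf R^n$ can be that bad at many points. Write $\operatorname{lip}\partial_\varepsilon f(x)$ for the local Lipschitz constant of $\partial_\varepsilon f$ at $x$, and $P(\Omega)$ for the perimeter of a bounded set $\Omega$. Our main result is that, for every convex $f$ with Lipschitz constant $r$ on Euclidean $\mathbf R^n$,

$$\int_\Omega \operatorname{lip}\partial_\varepsilon f(x)\,dx\le 4r\,P(\Omega). \tag{0.3}$$

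Thus *the factor $1/\varepsilon$ disappears in the mean, and the constant does not depend on the dimension.* There is no convex body for which 4 can be replaced by a number less than 2. In infinite dimension, averaging gives no gain that is uniform in $f$.

To our knowledge (0.3) is new, even with a constant depending on $n$. Three earlier results are close to it.

Carlier, Delalande and Mérigot [9] bounded the mean oscillation of $\partial f$ on balls of a fixed radius, with a constant exponential in $n$; see also Ford [10]. For $\partial_\varepsilon f(x)$, however, the relevant radius changes with $x$.

The rolling ball estimates of McMullen [16] and of Schütt and Werner [18] (see also [4]) bound the measure of the set where a convex surface is strongly curved. Their method yields the exceptional set in Theorem 3.3, but integrating that estimate gives (0.3) only with an extra factor $\log(1/\varepsilon)$.

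Finally, Brezis, Seeger, Van Schaftingen and Yung [5] proved an inequality for functions of bounded variation which has the right homogeneity. We use it for monotone operators. For subdifferentials we use an exact identity instead, which is an integrated form of the differentiation formula of Lemaréchal and Nurminskii [15].

The paper has three parts. Part I bounds $\operatorname{lip}\partial_\varepsilon f(x)$ by a number $k_\varepsilon(x)$ which measures the size of $\partial_\varepsilon f(x)$, and gives a converse. Part II proves the identity just mentioned and deduces that, on $\mathbf R^n$, $k_\varepsilon$ is at most four times the divergence of a selection of $\partial_\varepsilon f$. The theorems and their consequences are in Part III. For the standard facts of convex analysis we refer to [12, 19].

## I. The local Lipschitz constant of the ε-subdifferential.

Let $E$ be a real Banach space, and let $B$ and $B^*$ be the closed unit balls of $E$ and $E^*$. Both norms are written $\|\cdot\|$. The space $\mathbf R^n$ always carries its Euclidean norm. For $r>0$, let $\mathscr L_r(E)$ be the set of convex functions $E\to\mathbf R$ with Lipschitz constant $r$. *In Parts I and II, $f$ belongs to $\mathscr L_r(E)$.*

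Put

$$e(x,p)=f(x)+f^*(p)-\langle p,x\rangle=\sup_y\,\{f(x)-f(y)+\langle p,y-x\rangle\}.$$

This function is nonnegative and convex in $p$. For $\varepsilon\ge0$, the set $\partial_\varepsilon f(x)=\{p: e(x,p)\le\varepsilon\}$ is a nonempty weak\* compact convex subset of $rB^*$, with support function

$$f'_\varepsilon(x;d)=\inf_{\lambda>0}\frac{f(x+\lambda d)-f(x)+\varepsilon}{\lambda}; \tag{1.1}$$

see [19, § 2.4]. For $\varepsilon=0$ this is the directional derivative $f'(x;d)$. By Hörmander's equality, the Hausdorff distance between two such sets is the supremum on $B$ of the absolute difference of their support functions.

For a map $F$ into a metric space, $\operatorname{lip}F(x)$ is the infimum over $\eta>0$ of the best Lipschitz constant of $F$ on $x+\eta B$. It is upper semicontinuous in $x$. If the multifunction $F$ is Lipschitz for $h$, then

$$h(F(x),F(x+u))\le\|u\|\int_0^1\operatorname{lip}F(x+tu)\,dt, \tag{1.2}$$

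as one sees by differentiating the Lipschitz function $t\mapsto h(F(x),F(x+tu))$.

We begin with the classical convexity argument for approximate minimizers (compare [3, 12]), keeping the terms which are usually bounded by $2r$.

**PROPOSITION 1.1.** *Let $x,x'\in E$ and $q\in\partial f(x')$. For every $p\in E^*$,*

$$e(x',p)\le e(x,p)+\langle q-p,x'-x\rangle. \tag{1.3}$$

*If $\varepsilon>0$, $0\le\varepsilon'\le\varepsilon$, $p\in\partial_\varepsilon f(x)$ and $\beta\ge\max(0,\langle q-p,x'-x\rangle)$, then*

$$\operatorname{dist}(p,\partial_{\varepsilon'}f(x'))\le\|p-q\|\,\frac{\beta+\varepsilon-\varepsilon'}{\beta+\varepsilon}. \tag{1.4}$$

PROOF. Inequality (1.3) follows from $f(x')-f(x)\le\langle q,x'-x\rangle$. Under the further assumptions it gives $e(x',p)\le\varepsilon+\beta$, while $e(x',q)=0$. By convexity, $q+\frac{\varepsilon'}{\varepsilon+\beta}(p-q)$ lies in $\partial_{\varepsilon'}f(x')$, which proves (1.4). ∎

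In particular, for $p\in\partial_\varepsilon f(x)$ and $q\in\partial f(x')$,

$$\operatorname{dist}(p,\partial_\varepsilon f(x'))\le\frac1\varepsilon\,\|p-q\|\,|\langle p-q,x'-x\rangle|. \tag{1.5}$$

Hence $\partial_\varepsilon f$ has Lipschitz constant $4r^2/\varepsilon$. Also, by (1.3),

$$\partial f(y)\subset\partial_{2r\eta}f(x)\quad\text{if }\|y-x\|\le\eta. \tag{1.6}$$

For $\varepsilon>0$ and $\delta\ge0$ we now define

$$\varrho_\delta(x,\varepsilon)=\sup\{\|p-q\|: p\in\partial_\varepsilon f(x),\ q\in\partial_\delta f(x)\},$$

$$\varrho(x,\varepsilon)=\inf_{\delta>0}\varrho_\delta(x,\varepsilon),\qquad k_\varepsilon(x)=\frac{\varrho(x,\varepsilon)^2}{\varepsilon}.$$

We have $\varrho_0\le\varrho$, with equality in finite dimension by compactness. If $D$ is the diameter of $\partial_\varepsilon f(x)$, then $D/2\le\varrho(x,\varepsilon)\le D\le2r$, so that

$$0\le k_\varepsilon(x)\le 4r^2/\varepsilon.$$

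For $\delta>0$ the function $\varrho_\delta(\cdot,\varepsilon)$ is continuous, so $k_\varepsilon$ is upper semicontinuous. Taking $x'=x$ and $\beta=0$ in (1.4), we get for $0\le\varepsilon'\le\varepsilon$

$$h(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x))\le\sqrt{k_\varepsilon(x)}\;\frac{\varepsilon-\varepsilon'}{\sqrt\varepsilon}\le2\sqrt{k_\varepsilon(x)}\,\big(\sqrt\varepsilon-\sqrt{\varepsilon'}\big). \tag{1.7}$$

The same quantity governs the variation in $x$, from above and from below.

**PROPOSITION 1.2.** *Let $\varepsilon>0$ and $x\in E$, and let $D$ be the diameter of $\partial_\varepsilon f(x)$.*

(i) *We have $\operatorname{lip}\partial_\varepsilon f(x)\le k_\varepsilon(x)$.*

(ii) *If $D>0$, every Lipschitz constant of $\partial_\varepsilon f$ on $x+(4\varepsilon/D)B$ is at least $D^2/(8\varepsilon)$.*

*Consequently, the best Lipschitz constant of $\partial_\varepsilon f$ on $E$ lies between $\frac18\sup k_\varepsilon$ and $\sup k_\varepsilon$.*

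PROOF. (i) Let $y,y'\in x+\eta B$, $p\in\partial_\varepsilon f(y)$ and $q\in\partial f(y')$. The distance from $p$ to $\partial_\varepsilon f(x)$ is at most $4r^2\eta/\varepsilon$, and $q\in\partial_{2r\eta}f(x)$ by (1.6). Hence

$$\|p-q\|\le\varrho_{2r\eta}(x,\varepsilon)+4r^2\eta/\varepsilon.$$

Insert this in (1.5), written for $y$ and $y'$, and let $\eta\to0$.

(ii) Put $t=4\varepsilon/D$. Let $\|d\|=1$, $p_1,p_2\in\partial_\varepsilon f(x)$ and $p\in\partial_\varepsilon f(x+td)$. Adding the inequalities (0.1) for $p_1$ and $p$ gives $\langle p-p_1,d\rangle\ge-2\varepsilon/t=-D/2$. Therefore

$$\operatorname{dist}(p_2,\partial_\varepsilon f(x+td))\ge\langle p_1-p_2,d\rangle-D/2.$$

The supremum of the right side over $p_1,p_2,d$ is $D/2=tD^2/(8\varepsilon)$. ∎

**EXAMPLE 1.** Let $f(x)=r|x|$ on $\mathbf R$. Then $\partial_\varepsilon f(x)=[-r,r]$ for $|x|\le\varepsilon/(2r)$, and $\partial_\varepsilon f(x)=[r-\varepsilon/x,\,r]$ for $x\ge\varepsilon/(2r)$. Thus

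$$k_\varepsilon(x)=\min(4r^2/\varepsilon,\ \varepsilon/x^2),\qquad\int_{\mathbf R}k_\varepsilon(x)\,dx=8r,$$

and (i) is an equality for $|x|\ge\varepsilon/(2r)$.

The constant in (ii) is attained too. Take $f'(x)=\max(-r,\min(x,r))$ and $2\varepsilon\le r^2$. Then $D^2=8\varepsilon$ at the origin, while (1.1) shows that $\partial_\varepsilon f$ has Lipschitz constant 1.

## II. Averaging the ε-directional derivative.

For $\varepsilon>0$ and $x,d\in E$, set

$$w_\varepsilon(x;d)=f'_\varepsilon(x;d)-f'(x;d),\qquad m_\varepsilon(x;d)=\frac1\varepsilon\int_0^\varepsilon f'_s(x;d)\,ds.$$

The function $w_\varepsilon$ is nonnegative and Borel. The function $m_\varepsilon$ is continuous by dominated convergence, and $|m_\varepsilon(x;d)|\le r\|d\|$.

The limit of $w_\varepsilon^2/(2\varepsilon)$ as $\varepsilon\to0$ has been studied as a second derivative of $f$; see [13]. It turns out that for each fixed $\varepsilon$ this quotient is exactly the derivative of a bounded function.

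**PROPOSITION 2.1.** *For all $x,d\in E$, $\varepsilon>0$ and $a<b$,*

$$\int_a^b w_\varepsilon(x+td;d)^2\,dt=2\varepsilon\,\big[m_\varepsilon(x+bd;d)-m_\varepsilon(x+ad;d)\big]. \tag{2.1}$$

PROOF. Let $\varphi(t)=f(x+td)$, with right derivative $\varphi'$. Put $v(t,s)=f'_s(x+td;d)$ and $c=r\|d\|$, so that $-c\le\varphi'(t)\le v(t,s)\le c$. For $\alpha\in[-c,c]$ define

$$G(t,\alpha)=\sup_{\lambda>0}\{\alpha\lambda-\varphi(t+\lambda)+\varphi(t)\}=\int_t^\infty(\alpha-\varphi'(\tau))^+\,d\tau\ \in[0,+\infty].$$

The two expressions agree because $\varphi'$ is nondecreasing. By (1.1), for $s\ge0$,

$$\alpha\le v(t,s)\iff G(t,\alpha)\le s. \tag{2.2}$$

Compute in two ways the area of the set of $(s,\alpha)\in[0,\varepsilon]\times[-c,c]$ for which $\alpha\le v(t,s)$. This gives

$$\varepsilon\,\big[m_\varepsilon(x+td;d)+c\big]=\int_{-c}^c(\varepsilon-G(t,\alpha))^+\,d\alpha. \tag{2.3}$$

Fix $\alpha$. Either $G(\cdot,\alpha)$ is identically $+\infty$, or it is Lipschitz with derivative $-(\alpha-\varphi'(t))^+$ almost everywhere. In the second case this derivative vanishes almost everywhere on the set where $G(t,\alpha)=\varepsilon$. So in both cases $t\mapsto(\varepsilon-G(t,\alpha))^+$ is Lipschitz, and its derivative is almost everywhere equal to

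$$(\alpha-\varphi'(t))^+\,\mathbf 1_{\{G(t,\alpha)\le\varepsilon\}}.$$

By (2.3), Fubini's theorem and (2.2),

$$\begin{aligned}\varepsilon\,\big[m_\varepsilon(x+bd;d)-m_\varepsilon(x+ad;d)\big]&=\int_a^b\int_{-c}^{v(t,\varepsilon)}(\alpha-\varphi'(t))^+\,d\alpha\,dt\\&=\frac12\int_a^b\big(v(t,\varepsilon)-\varphi'(t)\big)^2\,dt.\end{aligned}$$

This is (2.1). ∎

**REMARK 1.** In the smooth case, the formula of Lemaréchal and Nurminskii [15] gives $\partial v/\partial t=(v-\varphi')\,\partial v/\partial s$, and (2.1) results from integrating in $s$ and $t$. The proof above needs no regularity.

Now let $E=\mathbf R^n$. Let $g$ be a standard Gaussian vector, and let $\mathbb E$ denote expectation. Define

$$\sigma_\varepsilon(x)=\mathbb E\,[\,m_\varepsilon(x;g)\,g\,].$$

This is the average over $s\in[0,\varepsilon]$ of the Steiner points of the sets $\partial_sf(x)$. The Steiner point of a single ε-subdifferential is used as a Lipschitz selection in [14].

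**PROPOSITION 2.2.** *Let $f\in\mathscr L_r(\mathbf R^n)$ and $\varepsilon>0$. Then $\sigma_\varepsilon(x)\in\partial_\varepsilon f(x)$ for all $x$, and $k_\varepsilon\le4\operatorname{div}\sigma_\varepsilon$ in the sense of distributions. That is,*

$$\int k_\varepsilon\,\psi\,dx\le-4\int\langle\sigma_\varepsilon,\nabla\psi\rangle\,dx \tag{2.4}$$

*for every nonnegative $C^1$ function $\psi$ with compact support.*

PROOF. The function $m_\varepsilon(x;\cdot)$ is sublinear and is majorized by $f'_\varepsilon(x;\cdot)$. Its gradient, which exists almost everywhere, therefore lies in $\partial_\varepsilon f(x)$. Gaussian integration by parts gives $\sigma_\varepsilon(x)=\mathbb E\,[\nabla_d\, m_\varepsilon(x;g)]$. Since $\partial_\varepsilon f(x)$ is closed and convex, it contains $\sigma_\varepsilon(x)$.

Fix $d\neq0$. By Proposition 2.1, for every $x$ the function $t\mapsto m_\varepsilon(x+td;d)$ is Lipschitz, with derivative $w_\varepsilon(x+td;d)^2/(2\varepsilon)$ almost everywhere. Integration by parts on the lines parallel to $d$ yields

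$$\int w_\varepsilon(x;d)^2\,\psi(x)\,dx=-2\varepsilon\int m_\varepsilon(x;d)\,\langle d,\nabla\psi(x)\rangle\,dx.$$

Both integrands are bounded by a constant times $\|d\|^2$ and vanish outside the support of $\psi$. We may thus put $d=g$ and take expectations:

$$\int\mathbb E\,[w_\varepsilon(x;g)^2]\,\psi(x)\,dx=-2\varepsilon\int\langle\sigma_\varepsilon,\nabla\psi\rangle\,dx. \tag{2.5}$$

Almost every $x$ is a point of differentiability of $f$. At such a point choose $p\in\partial_\varepsilon f(x)$ with $\|p-\nabla f(x)\|=\varrho(x,\varepsilon)$. Then $w_\varepsilon(x;g)\ge\langle p-\nabla f(x),g\rangle^+$, and so

$$\mathbb E\,[w_\varepsilon(x;g)^2]\ge\tfrac12\,\varrho(x,\varepsilon)^2=\tfrac\varepsilon2\,k_\varepsilon(x).$$

With (2.5), this proves (2.4). ∎

## III. Lipschitz r-continuity with constants independent of ε.

For $C,C'\subset E^*$ put $h_r(C,C')=h(C\cap rB^*,C'\cap rB^*)$. For a proper convex function $f$ on $E$ put

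$$S_r=\{x:\partial f(x)\cap rB^*\neq\emptyset\},\qquad f_r(x)=\inf_y\,\{f(y)+r\|x-y\|\}.$$

We use the following facts from [11, Propositions 2.1–2.3]. If $S_r\ne\emptyset$, then $f_r\in\mathscr L_r(E)$, $S_r=\{f=f_r\}$, and

$$\partial_\varepsilon f_r(x)=\partial_\varepsilon f(x)\cap rB^*\qquad(x\in S_r,\ \varepsilon\ge0). \tag{3.1}$$

The theorem to be improved is the following.

**THEOREM 3.1** (Hiriart-Urruty [11, Theorems 3.2 and 3.3]). *Let $\varepsilon,\varepsilon'>0$. If $f\in\mathscr L_r(E)$, then (0.2) holds for all $x,x'\in E$. If $f$ is proper and convex, then (0.2) holds with $h_r$ in place of $h$ for all $x,x'\in S_r$.*

For a measurable set $\Omega\subset\mathbf R^n$, let $|\Omega|$ be its Lebesgue measure. Its perimeter $P(\Omega)$ is the total variation of its characteristic function. For a convex body (a compact convex set with interior points) this is the surface area. We treat Lipschitz functions first.

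**THEOREM 3.2.** *Let $f\in\mathscr L_r(E)$ and $\varepsilon>0$.*

(a) *For all $x,x'\in E$ and $0\le\varepsilon'\le\varepsilon$,*

$$h(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le\|x-x'\|\int_0^1k_\varepsilon(x+t(x'-x))\,dt+\sqrt{k_\varepsilon(x')}\;\frac{\varepsilon-\varepsilon'}{\sqrt\varepsilon}. \tag{3.2}$$

(b) *If $E=\mathbf R^n$, then for every bounded measurable set $\Omega$ of finite perimeter,*

$$\int_\Omega\operatorname{lip}\partial_\varepsilon f(x)\,dx\le\int_\Omega k_\varepsilon(x)\,dx\le4r\,P(\Omega). \tag{3.3}$$

(c) *Conversely, for every convex body $\Omega\subset\mathbf R^n$ and every $c<2$, there is $f_0\in\mathscr L_r(\mathbf R^n)$ such that, for all sufficiently small $\varepsilon>0$,*

$$\int_\Omega\operatorname{lip}\partial_\varepsilon f_0(x)\,dx\ge c\,r\,P(\Omega).$$

Since $k_\varepsilon\le4r^2/\varepsilon$, inequality (3.2) contains (0.2), with $\max(\varepsilon,\varepsilon')$ in place of $\min(\varepsilon,\varepsilon')$. Example 1, on a long interval, shows that the constant 4 in the second inequality of (3.3) cannot be lowered.

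PROOF. (a) Pass from $(x,\varepsilon)$ to $(x',\varepsilon)$ by (1.2) and Proposition 1.2 (i). Then pass to $(x',\varepsilon')$ by (1.7).

(b) The first inequality is Proposition 1.2 (i). Since $\|\sigma_\varepsilon\|\le r$, Proposition 2.2 gives

$$\int k_\varepsilon\psi\,dx\le4r\int\|\nabla\psi\|\,dx.$$

Apply this to mollifications $\psi_j$ of the characteristic function of $\Omega$. They converge to it in $L^1$ and satisfy $\int\|\nabla\psi_j\|\,dx\le P(\Omega)$. As $k_\varepsilon$ is bounded, (3.3) follows in the limit.

(c) Choose an $n$-dimensional convex polytope $Q$ in the interior of $\Omega$ with $2P(Q)>cP(\Omega)$. Write $Q=\{\ell_1\le0,\dots,\ell_N\le0\}$, with one affine function $\ell_j$ for each facet and with unit gradients $\nu_j$. Put

$$f_0=r\max(0,\ell_1,\dots,\ell_N).$$

In the relative interior of the $j$-th facet choose a compact set $F_j$, in such a way that the total area $A$ of these sets satisfies $2A>cP(\Omega)$. For some $\delta>0$ the prisms $F_j+[-\delta,\delta]\nu_j$ are disjoint and lie in $\Omega$, and

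$$f_0(z+t\nu_j)=r\,t^+\qquad(z\in F_j,\ |t|\le\delta).$$

Let $z\in F_j$. The set $\partial_\varepsilon f_0(z)$ contains $0$ and $r\nu_j$. On the other hand, (0.1) with $y=z$ gives

$$\langle p,\nu_j\rangle\le\varepsilon/\delta\ \text{ for }p\in\partial_\varepsilon f_0(z-\delta\nu_j),\qquad\langle p,\nu_j\rangle\ge r-\varepsilon/\delta\ \text{ for }p\in\partial_\varepsilon f_0(z+\delta\nu_j).$$

Each of these two sets is therefore at Hausdorff distance at least $r-\varepsilon/\delta$ from $\partial_\varepsilon f_0(z)$. By (1.2) and Fubini's theorem, the integral of $\operatorname{lip}\partial_\varepsilon f_0$ over the prisms is at least $2A(r-\varepsilon/\delta)$. This exceeds $c\,rP(\Omega)$ for small $\varepsilon$. ∎

We turn to general convex functions. In parts (b) and (c) below, $\varepsilon$ and $\varepsilon'$ may be zero.

**THEOREM 3.3.** *Let $f$ be a proper convex function on $E$, and let $r>0$ be such that $S_r\ne\emptyset$.*

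(a) *For $x,x'\in S_r$, $\varepsilon>0$ and $0\le\varepsilon'\le\varepsilon$, inequality (3.2) holds with $h_r$ in place of $h$, where $k_\varepsilon$ is the function attached to $f_r$.*

(b) *Let $E=\mathbf R^n$. Let $\Omega$ be a bounded set of positive measure and finite perimeter, and put $\kappa=4rP(\Omega)/|\Omega|$. Then for all $u\in\mathbf R^n$ and all $\varepsilon,\varepsilon'\ge0$,*

$$\frac1{|\Omega|}\int_{\Omega\cap S_r\cap(S_r-u)}h_r(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x+u))\,dx\le\kappa\|u\|+2\sqrt\kappa\,\big|\sqrt\varepsilon-\sqrt{\varepsilon'}\big|. \tag{3.4}$$

(c) *Let $E=\mathbf R^n$, let $\Omega$ be a convex body, and let $K>0$. There is a compact set $\Omega_K\subset\Omega$ with $|\Omega\setminus\Omega_K|\le rP(\Omega)/K$ such that*

$$h_r(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le3K\|x-x'\|+3\sqrt K\,\big|\sqrt\varepsilon-\sqrt{\varepsilon'}\big| \tag{3.5}$$

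*for all $x\in\Omega_K\cap S_r$, all $x'\in S_r$ and all $\varepsilon,\varepsilon'\ge0$.*

PROOF. On $\mathbf R^n$ the set $S_r=\{f=f_r\}$ is Lebesgue measurable, because convex functions are. By (3.1) it suffices to prove the statements for $f_r$. We therefore assume $f\in\mathscr L_r(E)$, so that $S_r=E$ and $h_r$ may be replaced by $h$. Part (a) is then Theorem 3.2 (a).

(b) Suppose first that $\varepsilon>0$ and $\varepsilon'\le\varepsilon$. Translates of $\Omega$ have the same measure and perimeter as $\Omega$. By (3.3), the mean of $k_\varepsilon$ on each set $\Omega+tu$ is at most $\kappa$. By the Cauchy–Schwarz inequality, the mean of $\sqrt{k_\varepsilon}$ on $\Omega+u$ is at most $\sqrt\kappa$. Integrating (3.2) and using $(\varepsilon-\varepsilon')/\sqrt\varepsilon\le2(\sqrt\varepsilon-\sqrt{\varepsilon'})$, we obtain (3.4).

If $\varepsilon'>\varepsilon$, apply this case to $\Omega+u$ and $-u$. The case $\varepsilon=\varepsilon'=0$ follows by dominated convergence, since in finite dimension $h(\partial_sf(x),\partial f(x))\to0$ as $s\to0$.

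(c) The set $\Omega_K$ comes from the classical argument of touching from above (compare [4, 16, 18]), which we include. Let $\Gamma$ be the set of $x$ for which some $q$ satisfies

$$f(y)\le f(x)+\langle q,y-x\rangle+\tfrac K2\|y-x\|^2\quad\text{for all }y.$$

At such a point the convex function $f$ is differentiable and $q=\nabla f(x)\in rB$. It follows that $\Gamma$ is closed. Put $\Omega_K=\Gamma\cap\Omega$. The choice $y=x+(p-\nabla f(x))/K$ in the definition of $e$ gives

$$e(x,p)\ge\frac{\|p-\nabla f(x)\|^2}{2K}\qquad(x\in\Gamma,\ p\in\mathbf R^n). \tag{3.6}$$

For $x,x'\in\Gamma$, with gradients $q,q'$, we deduce

$$\langle q-q',x-x'\rangle=e(x,q')+e(x',q)\ge\|q-q'\|^2/K.$$

Hence the map $\Phi(x)=x-\nabla f(x)/K$ is nonexpansive on $\Gamma$.

Suppose that $z+(r/K)B\subset\Omega$. The function $f-\frac K2\|\cdot-z\|^2$ attains its maximum at some point $x$. Then $x\in\Gamma$ and $\nabla f(x)=K(x-z)$, so $x\in\Omega_K$ and $\Phi(x)=z$. Thus $\Phi(\Omega_K)$ contains the inner parallel body of $\Omega$ at distance $r/K$. Inner parallel bodies are convex subsets of $\Omega$, so their perimeters are at most $P(\Omega)$. The coarea formula now gives

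$$|\Omega_K|\ge|\Phi(\Omega_K)|\ge|\Omega|-rP(\Omega)/K.$$

It remains to prove (3.5). Let $x\in\Gamma$, $q=\nabla f(x)$, $x'\in\mathbf R^n$ and $u=x'-x$. By (3.6), $k_s(x)\le2K$ for every $s>0$. So (1.7) gives

$$h(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x))\le3\sqrt K\,\big|\sqrt\varepsilon-\sqrt{\varepsilon'}\big|.$$

We may therefore assume $\varepsilon=\varepsilon'$, and also $\varepsilon>0$, the case $\varepsilon=0$ being a limit. Put $a=\sqrt{2K\varepsilon}$ and $b=2K\|u\|$.

Let $p\in\partial_\varepsilon f(x')$ and $s=e(x,p)$. By (1.3), $s\le\varepsilon+\|p-q\|\,\|u\|$. If $s\le\varepsilon$, then $p\in\partial_\varepsilon f(x)$. If $s>\varepsilon$, we apply (1.4) at the single point $x$, with levels $s$ and $\varepsilon$, and then (3.6):

$$\operatorname{dist}(p,\partial_\varepsilon f(x))\le\|p-q\|\,\frac{s-\varepsilon}s\le\frac{\|p-q\|^2\,\|u\|}s\le b.$$

In the other direction, let $p\in\partial_\varepsilon f(x)$ and $q'\in\partial f(x')$. By (3.6), $\|p-q\|\le a$. By (3.6) and (1.3),

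$$\frac{\|q'-q\|^2}{2K}\le e(x,q')\le\|q'-q\|\,\|u\|,$$

so $\|q'-q\|\le b$. Now (1.4), with the subgradient $q'$ and $\beta=(a+b)\|u\|$, gives

$$\operatorname{dist}(p,\partial_\varepsilon f(x'))\le b\,\frac{(a+b)^2}{a^2+ab+b^2}\le\tfrac43\,b.$$

Since $\frac43b\le3K\|u\|$, this proves (3.5). ∎

**REMARK 2.** In (3.3) one cannot take the supremum over $\varepsilon$ inside the integral. In Example 1, $\sup_\varepsilon\operatorname{lip}\partial_\varepsilon f(x)=2r/|x|$, which is not integrable near $0$.

We record three consequences. The second concerns perturbations of the function, the problem of [3], for which the pointwise bound is of order $\eta/\varepsilon$. The third is the quadratic case of [9, Corollary 2.2], without its factor exponential in $n$.

**COROLLARY 3.4.** *Let $f\in\mathscr L_r(\mathbf R^n)$ and $\varepsilon,\eta>0$. Let $\Omega$ and $\kappa$ be as in Theorem 3.3 (b).*

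(i) *For a standard Gaussian vector $g$, we have $\mathbb E\,[\operatorname{lip}\partial_\varepsilon f(g)]\le4r\sqrt n$. If $f$ is the maximum of $N$ affine functions with gradients in $rB$, this expectation is also at most $4r\sqrt{2\log N}$.*

(ii) *If $\tilde f\in\mathscr L_r(\mathbf R^n)$ and $\sup|f-\tilde f|\le\eta$, then*

$$\frac1{|\Omega|}\int_\Omega h(\partial_\varepsilon f(x),\partial_\varepsilon\tilde f(x))^2\,dx\le\frac{8\kappa\,\eta^2}{\varepsilon+2\eta}.$$

(iii) *We have $\displaystyle\int_\Omega\big(\operatorname{diam}\partial f(x+\eta B)\big)^2dx\le32\,r^2\eta\,P(\Omega)$.*

PROOF. (i) Since $k_\varepsilon$ and $\sigma_\varepsilon$ are bounded, a cut-off extends (2.4) to the Gaussian density $\psi$, for which $\nabla\psi(x)=-x\psi(x)$. Thus

$$\mathbb E\,[\operatorname{lip}\partial_\varepsilon f(g)]\le\mathbb E\,k_\varepsilon(g)\le4\,\mathbb E\,\langle\sigma_\varepsilon(g),g\rangle\le4r\sqrt n.$$

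In the second case $\sigma_\varepsilon$ takes its values in the convex hull of the gradients $p_1,\dots,p_N$. We then use the standard bound $\mathbb E\max_j\langle p_j,g\rangle\le r\sqrt{2\log N}$.

(ii) By (0.1), $\partial_\varepsilon\tilde f(x)\subset\partial_{\varepsilon+2\eta}f(x)$. By (1.7), the squared distance from any point of this set to $\partial_\varepsilon f(x)$ is at most $4\eta^2k_{\varepsilon+2\eta}(x)/(\varepsilon+2\eta)$. Exchange $f$ and $\tilde f$, add the two bounds, and apply (3.3).

(iii) By (1.6), the integrand is at most $4\varrho(x,2r\eta)^2=8r\eta\,k_{2r\eta}(x)$. Apply (3.3). ∎

Part of the gain survives on every segment of every Banach space. For the length below, Theorem 3.1 gives a bound of order $1/\varepsilon$.

**COROLLARY 3.5.** *Let $f\in\mathscr L_r(E)$, $x,u\in E$ and $\varepsilon>0$. The length of the curve $t\mapsto\partial_\varepsilon f(x+tu)$, $0\le t\le1$, in the Hausdorff distance is at most $4r\sqrt{2r\|u\|/\varepsilon}$.*

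PROOF. Put $x_t=x+tu$ and $\varphi(t)=f(x_t)$. Let $t$ be a point of differentiability of $\varphi$. If $t'\to t$ and $q\in\partial f(x_{t'})$, then $\langle q,u\rangle\to\varphi'(t)$. By (1.5) and the continuity of $\partial_\varepsilon f$, the local Lipschitz constant of the curve at $t$ is therefore at most

$$\frac{2r}\varepsilon\,\max\big(w_\varepsilon(x_t;u),\,w_\varepsilon(x_t;-u)\big).$$

By (2.1), each of the two integrals $\int_0^1w_\varepsilon(x_t;\pm u)^2dt$ is at most $4\varepsilon r\|u\|$. The curve is Lipschitz, so its length is at most the integral of its local Lipschitz constant. By the Cauchy–Schwarz inequality, this integral is at most $(2r/\varepsilon)\sqrt{8\varepsilon r\|u\|}$. ∎

**EXAMPLE 2.** The order $\varepsilon^{-1/2}$ cannot be improved uniformly in $f$, even in the plane. Let

$$f(s,t)=\max_{0\le j\le N}\Big\{\frac{js}N-\frac{j^2}{2N^2}+(-1)^jt\Big\},\qquad\varepsilon=\frac1{4N^2}.$$

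Then $f\in\mathscr L_{\sqrt2}(\mathbf R^2)$. At $x_j=(j/N,0)$ the $j$-th affine function exceeds all the others by at least $2\varepsilon$. For $d=(0,(-1)^{j+1})$ we thus have $f(x_j+\varepsilon d)=f(x_j)-\varepsilon$, whence $f'_\varepsilon(x_j;d)\le0$. For $j<N$ we also have $f'_\varepsilon(x_{j+1};d)\ge1$. The length along $[0,1]\times\{0\}$ is therefore at least $N=1/(2\sqrt\varepsilon)$.

**REMARK 3.** Finite dimension is needed for a bound like (3.3). Let $\mu$ be any Radon probability measure on an infinite-dimensional $E$, and let $\varepsilon>0$. Then

$$\sup_{f\in\mathscr L_r(E)}\int\operatorname{lip}\partial_\varepsilon f\,d\mu=\frac{4r^2}\varepsilon.$$

Indeed, given $\delta>0$, take a compact set $C$ with $\mu(C)\ge1-\delta$. Take $p\in E^*$ of norm 1 which vanishes on a finite $\delta$-net of $C$, so that $|\langle p,\cdot\rangle|\le\delta$ on $C$. For $f(x)=r\,|\langle p,x\rangle+\varepsilon/(2r)+\delta|$, Example 1 gives $\operatorname{lip}\partial_\varepsilon f\ge\varepsilon\,(\varepsilon/(2r)+2\delta)^{-2}$ on $C$. Now let $\delta\to0$.

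We end with the enlargement of a maximal monotone operator $T$, defined in [6] by

$$T^\varepsilon(x)=\{p:\ \langle p-q,x-y\rangle\ge-\varepsilon\ \text{ for all }y\text{ and all }q\in T(y)\}.$$

Here too the mean Lipschitz constant is bounded independently of $\varepsilon$, although the constant we obtain depends on the dimension.

**THEOREM 3.6.** *Let $T$ be a maximal monotone operator on $\mathbf R^n$ with range in $rB$. For every $\varepsilon>0$ and every ball $\Omega$ of radius $R$,*

$$\int_\Omega\operatorname{lip}T^\varepsilon(x)\,dx\le C_n\,r\,R^{n-1},$$

*where $C_n$ depends only on $n$.*

PROOF. Let $x_0$ be the centre of $\Omega$. Replacing $T$ by $T(x_0+R\,\cdot)/r$ and $\varepsilon$ by $\varepsilon/(rR)$, we may assume that $r=1$ and $\Omega=B$. Below, $C_n$ may change from line to line.

Since its range is bounded, $T$ is defined everywhere. It is single-valued almost everywhere. We use two further results.

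First, by [1, Proposition 5.1], a monotone map from $\mathbf R^n$ into $B$ has bounded variation on $6B$, with total variation at most $C_n$.

Second, by [5, Theorem 1.4] with $\gamma=-2$, applied to each component, every $U\in BV(\mathbf R^n;\mathbf R^n)$ satisfies

$$\tau\iint_{\|U(x)-U(y)\|\,\|x-y\|>\tau}\frac{dx\,dy}{\|x-y\|^{n+2}}\le C_n\,|DU|(\mathbf R^n)\qquad(\tau>0), \tag{3.7}$$

where $|DU|$ is the total variation measure. We take $U=\chi T$, where $\chi$ is a fixed smooth function equal to 1 on $4B$ and supported in $5B$. The right side of (3.7) is then at most $C_n$.

Let $\omega(x,\lambda)$ be the diameter of $T(x+\lambda B)$. We claim that

$$\lambda\,\omega(x,\lambda)\le\varepsilon\quad\Longrightarrow\quad\operatorname{lip}T^\varepsilon(x)\le9\varepsilon/\lambda^2. \tag{3.8}$$

Let $y\ne y'$ be points of $x+(\lambda/6)B$, and let $p\in T^\varepsilon(y)$. For $\|d\|=1$ and $q_1\in T(y+\lambda d/2)$ we have $\langle p-q_1,d\rangle\le2\varepsilon/\lambda$. Hence $\|p-q\|\le3\varepsilon/\lambda$ for every $q\in T(x+\lambda B)$.

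Write $y'=(1-t)y+tz$ with $\|z-y\|=\lambda/3$ and $t=3\|y'-y\|/\lambda\le1$. Take $q\in T(z)$ and put $p'=(1-t)p+tq$. As in the transportation formula of [7], for any $v$ and any $v^*\in T(v)$,

$$\begin{aligned}\langle p'-v^*,y'-v\rangle&=(1-t)\langle p-v^*,y-v\rangle+t\langle q-v^*,z-v\rangle-t(1-t)\langle q-p,z-y\rangle\\&\ge-(1-t)\varepsilon-t(1-t)\varepsilon\ \ge\ -\varepsilon.\end{aligned}$$

So $p'\in T^\varepsilon(y')$ and $\|p'-p\|\le9\varepsilon\|y'-y\|/\lambda^2$. This proves (3.8).

If $\varepsilon\ge2$, then (3.8) with $\lambda=\varepsilon/2$ gives $\operatorname{lip}T^\varepsilon\le18$ everywhere, and the theorem follows. Suppose $\varepsilon<2$, and let $x\in B$ be a point where $T$ is single-valued. Let $\lambda$ be the largest of the numbers $1,\frac12,\frac14,\dots$ with $\lambda\,\omega(x,\lambda)\le\varepsilon$. If $\lambda=1$, then again $\operatorname{lip}T^\varepsilon(x)\le18$.

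If $\lambda\le\frac12$, then $\omega(x,2\lambda)>\varepsilon/(2\lambda)$. So there are $z\in x+2\lambda B$ and $q\in T(z)$ with $\|q-T(x)\|>\varepsilon/(4\lambda)$. Consider the points $y=z+s\theta$, where $3\lambda\le s\le4\lambda$ and $\theta$ is a unit vector making an angle at most $\pi/3$ with $q-T(x)$. They form a subset of $4B$ of measure at least $\lambda^n/C_n$, and they satisfy $\lambda\le\|y-x\|\le6\lambda$. By monotonicity, for almost all of them,

$$\|T(y)-T(x)\|\ge\langle T(y)-T(x),\theta\rangle\ge\langle q-T(x),\theta\rangle>\frac\varepsilon{8\lambda}.$$

Combining both cases with (3.8), we find that for almost every $x\in B$,

$$\operatorname{lip}T^\varepsilon(x)\le18+C_n\,\varepsilon\int_{\{y:\ \|U(x)-U(y)\|\,\|x-y\|>\varepsilon/8\}}\frac{dy}{\|x-y\|^{n+2}}.$$

Integrate over $B$ and apply (3.7) with $\tau=\varepsilon/8$. ∎

## REFERENCES

1. G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in* $\mathbf R^n$, Math. Z. 230 (1999), 259–316.
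2. E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. 139 (1969), 443–467.
3. H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems* III: *ε-approximate solutions*, Math. Programming 61 (1993), 197–214.
4. D. Azagra, A. Cappello and P. Hajłasz, *A geometric approach to second-order differentiability of convex functions*, arXiv:2303.06265.
5. H. Brezis, A. Seeger, J. Van Schaftingen and P.-L. Yung, *Families of functionals representing Sobolev norms*, Anal. PDE 17 (2024), 943–979; arXiv:2109.02930.
6. R. S. Burachik, A. N. Iusem and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal. 5 (1997), 159–180.
7. R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999, 25–43.
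8. R. S. Burachik and B. F. Svaiter, *ε-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal. 7 (1999), 117–132.
9. G. Carlier, A. Delalande and Q. Mérigot, *Quantitative stability of the pushforward operation by an optimal transport map*, arXiv:2401.01088.
10. W. Ford, *Quantitative stability, coercivity and uniqueness of optimal transport plans*, arXiv:2609.35574.
11. J.-B. Hiriart-Urruty, *Lipschitz r-continuity of the approximate subdifferential of a convex function*, Math. Scand. 47 (1980), 123–134.
12. J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms* II, Springer, Berlin, 1993.
13. J.-B. Hiriart-Urruty and A. Seeger, *Calculus rules on a new set-valued second order derivative for convex functions*, Nonlinear Anal. 13 (1989), 721–738.
14. G. Lauga and S. Vaiter, *Characterizations of inexact proximal operators*, arXiv:2602.02022.
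15. C. Lemaréchal and E. A. Nurminskii, *Sur la différentiabilité de la fonction d'appui du sous-différentiel approché*, C. R. Acad. Sci. Paris, Série A 290 (1980), 855–858.
16. P. McMullen, *On the inner parallel body of a convex body*, Israel J. Math. 19 (1974), 217–219.
17. E. A. Nurminskii, *On ε-differential mappings and their applications in nondifferentiable optimization*, Working paper 78-58, I.I.A.S.A., 1978.
18. C. Schütt and E. Werner, *The convex floating body*, Math. Scand. 66 (1990), 275–290.
19. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, 2002.
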